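# Generating Samples from Tilted Distributions Without Learning Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe independent samples from an unknown law $\mu$ on $\mathbb R^d$ and wish to generate from its tilt $\mu_\theta\propto\exp(\theta^\top g)\mu$. When the tilt acts on every coordinate, reweighting needs $e^{\Omega(d)}$ samples and learning a model needs $\Omega(d)$. We show that for Markov random fields with known local features, discrete or continuous, the cost is governed by the *susceptibility* $\chi$ of the tilted law, the largest eigenvalue of the covariance of the features. Up to logarithms, $M\chi$ samples yield $M$ tilted samples that are jointly accurate in total variation, where $\chi$ is maximized over small perturbations of the tilt. For weakly dependent $\mu$, order $M\chi$ samples are necessary, with $\chi$ evaluated at the tilt itself. In particular, polylogarithmically many samples suffice to tilt a weakly dependent field with unknown analytic potentials by an arbitrarily large $\theta\in\mathbb R^d$. For bounded-degree Ising models, the optimal sample size is $\Theta(\log d)$ below the tree uniqueness threshold, $\widetilde\Theta(\sqrt d)$ at it, and $\Theta(d)$ above it. The generator is a noising and denoising chain in which the data supply the noise.

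## 1. INTRODUCTION

A generative model is often asked for samples from a law other than the one that produced its data. In stress testing and in climate scenario generation, for example, the data come from a law $\mu$, while a moment constraint leads to the target $\mu_\theta\propto\exp(\theta^\top g)\mu$. The function $\theta^\top g$ is known and $\mu$ is not. How many samples from $\mu$ does a sample from $\mu_\theta$ cost?

Mandal et al. [19] reweight the data by $\exp(\theta^\top g)$ and train a diffusion model on the result. Their bounds grow exponentially with the tilt, and they ask for lower bounds and for a polynomial sample size [19, Section 5, (c) and (e)].

The difficulty is already visible when $\mu$ is uniform on $\{-1,1\}^d$, $g(x)=x$ and $\theta=(1,\dots,1)$. The event $\sum_i x_i\ge d/2$ has probability tending to one under $\mu_\theta$, and at most $e^{-d/8}$ under $\mu$. Any rule that returns a data point therefore needs exponentially many samples. Without assumptions on $\mu$, so does every other rule, since $\mu$ could be altered on this event unnoticed.

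Some structure is thus required. We assume a standard one for spatial and temporal data: $\mu$ has local interactions, on a known graph, of unknown strength. One could then estimate $\mu$ and tilt the estimate. However, any fitted model that is accurate in total variation (TV), a trained diffusion model included, needs $\Omega(d)$ samples even for product laws (see e.g. [14]).

In this article, we show that generating can be exponentially cheaper than learning, and we identify the quantity that sets its cost. The generator repeats two steps a logarithmic number of times.

1. It corrupts its current sample by Poisson noise whose intensities are the *unknown* parameters of $\mu$. This noise is manufactured from a fresh batch of data.
2. It denoises. The unknown parameters cancel from the posterior, so this step uses no data.

The tilted law is exactly stationary for the ideal version of this chain. Its cost is determined by

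1. the noise level at which the chain forgets its state, which we bound by the susceptibility of $\mu_\theta$, and
2. the amount of data needed for one unit of noise, which we show is polylogarithmic.

The sample size of reweighting and rejection is well understood [6, 7, 9, 17], and so is the Wasserstein error of reweighting [13]. These results give exponential sample sizes in the example above. Linear tilts can be sampled efficiently from exact scores [20], but this leaves aside the cost of obtaining the scores. Risteski and Vuong [25] study the computational cost of learning to sample an untilted Ising model. Sample amplification [2, 3] shows that generating can be easier than learning when the target is $\mu$ itself. For a product law, one can tilt each coordinate separately by rejection. To our knowledge, no sample size sublinear in $d$ was known for tilting general interacting fields.

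Several ingredients have earlier sources. The Poisson auxiliary variables are those of Zhang and De Sa [27], who use them to speed up Gibbs updates in a known model. Compensating exactly for noise inside a Markov chain goes back at least to [8]. Our contraction proof follows the strategy of localization schemes and entropic independence [1, 11]. The extraction of noise is an approximate Bernoulli factory [22], built from pseudo-likelihood [4] and higher-order bias correction (compare [18]).

Section 2 states the upper and lower bounds, Section 3 describes the generator, and Section 4 treats the Ising model. All proofs are in Appendix A. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

## 2. ON THE SAMPLE COMPLEXITY OF TILTING

### 2.1. THE MODEL AND ITS SUSCEPTIBILITY

Let $\pi=\bigotimes_i\pi_i$ be a known product probability measure on $\mathbb R^d$. Let $T=(T_1,\dots,T_p)$ be known features with values in $[0,1]$, where $T_j$ depends only on the coordinates in a nonempty set $A_j$. The data have law
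$$\mu=\mu^\eta\propto\exp(\eta^\top T)\,\pi,$$
with $\eta\in\mathbb R^p$ unknown. Write $S_i=\{j:i\in A_j\}$.

**Assumption 1.** For a known integer $k\ge2$ and all $i,j$, we have $|A_j|\le k$, $|S_i|\le k$, $|\eta_j|\le k$, and
$$\mathbb E_\mu\operatorname{Cov}_\mu(T_{S_i}\mid X_{-i})\succeq k^{-1}I .$$

The last condition is the usual identifiability condition for pseudo-likelihood. The assumption does not require weak dependence: bounded-degree Ising models with bounded parameters satisfy it at every temperature. Note that $p\le kd$.

The tilt $\theta^\top g$ may be any known real function with $\int e^{\theta^\top g}d\pi<\infty$. It need not be local, smooth or bounded.

An *$(n,M)$-generator* is a randomized map from $n$ points to $M$ points. It is *$\varepsilon$-accurate at $\mu$* if, on input $\mu^{\otimes n}$, the law of its output is within $\varepsilon$ of $\mu_\theta^{\otimes M}$ in TV. This law includes the randomness of the data. Thus the outputs can replace $M$ independent tilted samples in any later computation that does not reuse the data. No reusable model is produced.

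For a law $\nu$ and $r\ge0$, define the *susceptibility*
$$\chi_r(\nu)=\sup\Big\{\|\operatorname{Cov}_{\nu'}(T)\|_{\rm op}\;:\;\nu'\propto e^{\sum_jf_j(T_j)}\nu,\quad f_j:[0,1]\to[-r,r]\text{ measurable}\Big\}.$$
In particular, $\chi_0(\mu_\theta)$ is the largest eigenvalue of the Fisher information about $\eta$ in one tilted sample. We always have $\chi_r\le p$.

### 2.2. UPPER AND LOWER BOUNDS

Our main result is the following.

**Theorem 1.** Let $M\ge1$, $\chi\ge1$, $0<r\le1$, $0<\varepsilon\le\frac12$ and $L=\log\frac{dkM}{r\varepsilon}$. There is an $(n,M)$-generator with
$$n\le k^{C}M\Big(\chi+\frac{L}{r^2}\Big)L^3$$
that is $\varepsilon$-accurate at every $\mu$ satisfying Assumption 1 and $\chi_r(\mu_\theta)\le\chi$.

The size of the tilt does not appear, and neither does any divergence between $\mu_\theta$ and $\mu$. Apart from the susceptibility, the dimension and the accuracy enter only through logarithms.

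The next result shows that the product $M\chi$ cannot be avoided, even if $\eta$ is known to be one of two nearby vectors.

**Theorem 2.** Fix $\eta$ and the tilt, and suppose that $M\chi_0(\mu_\theta)\ge16/r^2$. There is an $\eta'$ with $\|\eta'-\eta\|_2=4/\sqrt{M\chi_0(\mu_\theta)}$ such that every $(n,M)$-generator that is $\frac18$-accurate at both $\mu^\eta$ and $\mu^{\eta'}$ has
$$n\ge\frac{M\,\chi_0(\mu_\theta)}{256\,\chi_r(\mu)} .$$

To compare the theorems, fix $k$ and $r$, and let the base law have bounded susceptibility. This holds, for instance, if $\|\eta\|_\infty+r\le1/(8k^2)$; see (6). Then, for every tilt, the optimal sample size near $\eta$ satisfies
$$M\chi_0(\mu_\theta)\ \lesssim\ n\ \lesssim\ M\,(1+\chi_r(\mu_\theta))\,L^4 .$$
The two sides agree up to logarithms when the susceptibility is at least of order one and stable under small perturbations. In general, $\chi_r(\mu_\theta)$ is the supremum of $\chi_0$ over nearby tilts.

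Since Theorem 1 is polynomial in $k$, it also covers nonparametric classes. Let $\mathcal A$ be a known family of nonempty subsets of $\{1,\dots,d\}$, each of size at most $\Delta$, with each coordinate in at most $\Delta$ of them.

**Corollary 1.** Let $\mu$ have density proportional to $\exp(\sum_{A\in\mathcal A}\Phi_A(x_A))$ on $[0,1]^d$, where the potentials are unknown and $\|\Phi_A\|_\infty\le1/(24\Delta^2)$. Suppose that for every $D\ge1$, each $\Phi_A$ is uniformly within $\tau_D$ of a polynomial of degree at most $D$ in each variable. Let $g(x)=x$ and $0<\varepsilon\le\frac12$. For **every** $\theta\in\mathbb R^d$ there is an $(n,M)$-generator, $\varepsilon$-accurate at all such $\mu$, with

1. $n\le C'M\log^{C\Delta}(2dM/\varepsilon)$, if $\tau_D\le Be^{-D/B}$ (analytic potentials);
2. $n\le C'M(dM/\varepsilon)^{C\Delta/s}$, if $\tau_D\le BD^{-s}$ and $s\ge C\Delta$ (smooth potentials).

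Here $C'$ depends only on $\Delta$, $B$ and $s$.

Thus, for these classes, the sample size can be made independent of $\theta$, which is more than the polynomial dependence asked for in [19].

## 3. ON THE ACCURACY OF THE GENERATOR

We first describe an ideal chain, and then explain how to run it from data.

### 3.1. NOISING AND DENOISING

Put $\lambda_j=\eta_j+2k$ and $\Lambda=4k$, so that $0<\lambda_j<\Lambda$. Then
$$\nu:=\mu_\theta\propto e^{\lambda^\top T}\nu_0,\qquad\text{where}\quad\nu_0\propto\exp\Big(\theta^\top g-2k\sum_jT_j\Big)\pi$$
is a known probability measure. At noise level $t>0$, define the kernel
$$\mathsf K_t(x,\cdot)=\bigotimes_{j=1}^p\operatorname{Poisson}\big(\lambda_j(t+T_j(x))\big).$$
Let $X\sim\nu$ and $Y\sim\mathsf K_t(X,\cdot)$. The factor $e^{-\lambda^\top T(x)}$ in the Poisson probabilities cancels the unknown factor in $\nu$. Hence the law of $X$ given $Y=y$ is
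$$\nu_{t,y}(dx)\propto\prod_j\big(t+T_j(x)\big)^{y_j}\,\nu_0(dx),\tag{1}$$
which does not depend on $\eta$.

The *ideal chain at level $m$* starts from $X_0\sim\nu_0$. Given $X_s$, it draws $Y\sim\mathsf K_m(X_s,\cdot)$ and then $X_{s+1}\sim\nu_{m,Y}$. By (1), $\nu$ is stationary.

Given $\chi\ge1$, call $(t,y)$ *good* if $\|\operatorname{Cov}(T)\|_{\rm op}\le\chi$ under every law proportional to $e^{\zeta^\top T}\nu_{t,y}$ with $\|\zeta\|_\infty\le1/\chi$.

**Proposition 1.** Let $m\ge4\Lambda\chi$. Suppose that for all $x$ and all $t\ge m$, the pair $(t,Y)$ with $Y\sim\mathsf K_t(x,\cdot)$ is good with probability at least $1-\delta$. Then
$$D_{\rm KL}(\operatorname{Law}(X_R)\,\|\,\nu)\le2^{-R}\Lambda p+p\delta .$$

One may view $Y/m$ as an estimate of $\lambda$ with error of order $m^{-1/2}$ in each coordinate. When $m\ll d$, the corresponding model $\nu_{m,Y}$ is typically far from $\nu$. The small dependence of $Y$ on the previous output makes these errors cancel exactly on average.

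### 3.2. EXTRACTING THE NOISE FROM THE DATA

By Poisson thinning, $\mathsf K_m$ can be simulated from independent coins with biases $\lambda_j/\Lambda$. The data provide such coins.

**Proposition 2.** Let $0<\delta\le\frac12$. There is a procedure that, under Assumption 1, turns $k^C\log^2(dk/\delta)$ samples from $\mu$ into a vector of bits whose law is within $\delta$ of $\bigotimes_j\operatorname{Bernoulli}(\lambda_j/\Lambda)$ in TV.

The Markov property makes the coins independent. The main work is to estimate each $\eta_j$ with exponentially small bias *conditionally on the neighbouring coordinates*, which for continuous data never take the same value twice.

Each denoising step is a draw from the fully specified law (1). It can be delegated to any sampler for a known density, and the TV errors of these draws add up. Our bounds concern the amount of data; we make no claim about running time for arbitrary tilts.

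## 4. ON THE PHASE TRANSITION FOR ISING MODELS

Fix $\Delta\ge3$ and $\beta>0$. On a known graph $G$ with $d$ vertices and maximum degree at most $\Delta$, let
$$\mu(x)\propto\exp\Big(\sum_{uv\in E(G)}J_{uv}x_ux_v+\sum_vh_vx_v\Big),\qquad x\in\{-1,1\}^d,$$
with unknown $|J_{uv}|\le\beta$ and $|h_v|\le1$. Take $g(x)=x$ and $\|\theta\|_\infty\le1$.

Let $n^*(d)$ be the least $n$ such that, for every such $G$ and $\theta$, some $(n,1)$-generator is $\frac18$-accurate at all these $\mu$. The tree uniqueness threshold $\beta_c$ is defined by $(\Delta-1)\tanh\beta_c=1$.

**Theorem 3.** For all large $d$, with constants depending only on $\Delta$ and $\beta$,
$$\begin{aligned}
c\log d&\le n^*(d)\le C\log d&&\text{if }\beta<\beta_c,\\
c\sqrt d&\le n^*(d)\le C\sqrt d\,\log^4d&&\text{if }\beta=\beta_c,\\
c\,d&\le n^*(d)\le C\,d&&\text{if }\beta>\beta_c.
\end{aligned}$$

In all three regimes, reweighting needs $e^{\Omega(d)}$ samples and learning needs $\Theta(d)$. Hence generating is asymptotically cheaper than learning exactly when $\beta\le\beta_c$.

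The critical upper bound is the delicate one, because the noise in (1) pushes some couplings above $\beta_c$. We use the independence of these perturbations to show that the susceptibility remains $O(\sqrt d)$. For the unperturbed critical model, an $O(\sqrt d)$ bound on the covariance of the spins is due to Chen, Chen, Yin and Zhang [10].

## 5. CONCLUSION AND FUTURE WORK

For fields with local interactions, the cost of a tilted sample is controlled by the sensitivity of the tilted law to the unknown parameters, however unlikely its typical points are under the data distribution. The following questions remain.

(a) When $\mu$ itself has large susceptibility, Theorems 1 and 2 do not match. Is the cost then given by a comparison of the two Fisher information matrices?

(b) Is a sublinear sample size possible when the graph is unknown and may contain edges too weak to detect?

(c) We have not optimized the logarithms in Theorem 1. Is the critical complexity in Theorem 3 exactly of order $\sqrt d$?

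## APPENDIX A. PROOFS

### A.1. CONTRACTION OF THE IDEAL CHAIN: PROOF OF PROPOSITION 1

The density $d\nu_0/d\nu$ lies in $[e^{-\Lambda p},e^{\Lambda p}]$. Since $\nu$ is stationary, the same holds for the density of $\rho=\operatorname{Law}(X_s)$ for every $s$. Put
$$P_t=\rho\mathsf K_t,\qquad Q_t=\nu\mathsf K_t,\qquad f_t=P_t/Q_t,\qquad D(t)=D_{\rm KL}(P_t\|Q_t).$$
The kernel $y\mapsto\nu_{m,y}$ sends $P_m$ to $\operatorname{Law}(X_{s+1})$ and $Q_m$ to $\nu$. By data processing, $D_{\rm KL}(\operatorname{Law}(X_{s+1})\|\nu)\le D(m)$.

By convexity and the bound $D_{\rm KL}(\operatorname{Poisson}(a)\|\operatorname{Poisson}(b))\le(a-b)^2/b$, we have $D(t)\le\Lambda p/t\to0$. It therefore suffices to bound $-D'(t)$ for $t\ge m$.

Both $P_t$ and $Q_t$ solve $\partial_tP(y)=\sum_j\lambda_j(P(y-e_j)-P(y))$. Since $f_t$ is bounded above and away from zero, we may differentiate termwise and sum by parts. This gives
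$$-D'(t)=\sum_j\lambda_j\,\mathbb E_{Y\sim P_t}\big[u_j-1-\log u_j\big],\qquad u_j=\frac{f_t(Y+e_j)}{f_t(Y)} .$$

Let $\rho_{t,y}$ be the posterior for the prior $\rho$. Write $a=\mathbb E_{\rho_{t,y}}T$ and $b=\mathbb E_{\nu_{t,y}}T$. From the Poisson probabilities,
$$\frac{P_t(y+e_j)}{P_t(y)}=\frac{\lambda_j(t+a_j)}{y_j+1},\qquad\frac{Q_t(y+e_j)}{Q_t(y)}=\frac{\lambda_j(t+b_j)}{y_j+1}.$$
Hence $u_j=(t+a_j)/(t+b_j)$. As $u-1-\log u\le(u-1)^2/u$, we obtain
$$-D'(t)\le\frac{\Lambda}{t^2}\,\mathbb E_{Y\sim P_t}\|a-b\|_2^2.\tag{2}$$

Suppose that $(t,y)$ is good, and take $\zeta=(a-b)/\chi$, so that $\|\zeta\|_\infty\le1/\chi$. Taylor's formula gives $\log\mathbb E_{\nu_{t,y}}e^{\zeta^\top(T-b)}\le\chi\|\zeta\|_2^2/2$. The variational formula for relative entropy then gives
$$D_{\rm KL}(\rho_{t,y}\|\nu_{t,y})\ge\zeta^\top(a-b)-\frac\chi2\|\zeta\|_2^2=\frac{\|a-b\|_2^2}{2\chi}.$$
If $(t,y)$ is not good, we use $\|a-b\|_2^2\le p$.

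By the chain rule, $\mathbb E_{P_t}D_{\rm KL}(\rho_{t,Y}\|\nu_{t,Y})\le D_{\rm KL}(\rho\|\nu)$. Integrating (2) over $[m,\infty)$ yields
$$D(m)\le\frac\Lambda m\big(2\chi D_{\rm KL}(\rho\|\nu)+p\delta\big)\le\frac12D_{\rm KL}(\rho\|\nu)+\frac{p\delta}4 .$$
Iterating from $D_{\rm KL}(\nu_0\|\nu)\le\Lambda p$ proves the proposition. ∎

### A.2. COINS FROM DATA: PROOF OF PROPOSITION 2

Set
$$b=\frac1{400k^6},\qquad\ell=\lceil C_0\log(dk/\delta)\rceil,\qquad N=k^{C_1}\ell,$$
where $C_0,C_1$ are sufficiently large absolute integers. Whenever an operation below is undefined, the corresponding bit is set to zero.

*Step 1: independence.* Choose a site $i(j)\in A_j$ for every feature. Say that $j$ and $j'$ conflict if $i(j)$ and $i(j')$ lie in a common set $A_l$. Each feature conflicts with fewer than $k^3$ others. The features therefore split into at most $k^3$ classes without internal conflicts.

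Each class receives its own $\ell+1$ groups of $N$ samples, numbered $0,\dots,\ell$. The total is $k^3(\ell+1)N$ samples, which is within the stated bound.

Fix a class, and let $I$ be its set of sites. Let $\mathcal G$ be generated by group $0$ and by the coordinates outside $I$ in the other groups. Given $\mathcal G$, all remaining coordinates are independent. The bit for $j$ will depend only on $\mathcal G$, on the coordinates at $i(j)$, and on its own randomness. Hence the bits of the class are conditionally independent.

*Step 2: a rough estimate.* Fix $j$ in the class, and write $i=i(j)$ and $S=S_i$. For $w\in\mathbb R^S$, let $q_w(\cdot\mid x_{-i})\propto e^{w^\top T_S}\pi_i$. The true conditional law is $q_{\eta_S}$. If $\|w-\eta_S\|_1\le\frac12$, then $q_w\ge\frac12q_{\eta_S}$, and so
$$\operatorname{Cov}_{q_w}(T_S)\succeq\tfrac12\operatorname{Cov}_{q_{\eta_S}}(T_S).\tag{3}$$

By Assumption 1 and Hoeffding's inequality, the following hold for all $j$ in the class, outside an event of probability at most $\delta/(2k^3)$:

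- in every group, the average of $\operatorname{Cov}_{q_{\eta_S}}(T_S)$ has smallest eigenvalue at least $1/(2k)$;
- in group $0$, the average of $T_S-\mathbb E_{q_{\eta_S}}T_S$ has Euclidean norm at most $b/(200k)$.

These conditions are $\mathcal G$-measurable, and we assume them from now on.

Consider the average negative conditional log-likelihood of group $0$, a convex function of $w$. Its gradient at $\eta_S$ has norm at most $b/(200k)$. By (3), its Hessian has smallest eigenvalue at least $1/(4k)$ on the ball of radius $b/16$ about $\eta_S$. Its minimizer $\bar\eta$ therefore lies in that ball. Put $u=\eta_S-\bar\eta$. It remains to estimate $u_j$ almost without bias.

*Step 3: first-order statistics.* For $1\le s\le\ell$, let $G_s(v)$ be the average over group $s$ of $\mathbb E_{q_{\bar\eta+v}}T_S$, and let $\bar T_s$ be the average of $T_S$. By (3), the Jacobian $H_s=DG_s(0)$ has smallest eigenvalue at least $1/(4k)$. Define
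$$V_s=H_s^{-1}\big(\bar T_s-G_s(0)\big),\qquad F_s(v)=H_s^{-1}\big(G_s(v)-G_s(0)\big).$$
Given $\mathcal G$, the functions $F_s$ are known, and the vectors $V_s$ are independent with means $F_s(u)$. Moreover, $F_s(0)=0$ and $DF_s(0)$ is the identity.

For complex $v$ with $\|v\|_\infty\le1/(2k)$, we have $|e^{v^\top T_S}-1|<0.65$. So $G_s$ is holomorphic there, with coordinates bounded by $5$, and the coordinates of $F_s$ are bounded by $24k^2$.

For a power series $f=\sum_\alpha f_\alpha v^\alpha$, use the submultiplicative norm $\|f\|=\sum_\alpha|f_\alpha|b^{|\alpha|}$. There are at most $k^l$ monomials of degree $l$, so Cauchy's estimates give, for $a\in S$,
$$\|F_{s,a}-v_a\|\le24k^2\sum_{l\ge2}(2k^2b)^l\le b/2.\tag{4}$$
Since $\|u\|_\infty\le b/16$, it follows that $|F_{s,a}(u)|\le b/16+b/512\le b/8$.

*Step 4: removing the bias.* We claim that for each $s$, every $f$ of finite norm can be written as
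$$f=f(0)+\sum_{a\in S}\psi_aF_{s,a},\qquad\sum_a\|\psi_a\|\le2\|f\|/b .$$
Indeed, grouping monomials gives $f-f(0)=\sum_af^{a}v_a$ with $\sum_a\|f^{a}\|\le\|f\|/b$. Replace each $v_a$ by $F_{s,a}$. The remainder vanishes at $0$ and, by (4), has norm at most $\|f\|/2$. Repeating this on the remainder and summing the geometric series proves the claim.

Apply the claim to $f=v_j$ with $s=1$, then to each resulting coefficient with $s=2$, and so on. We obtain
$$v_j=\sum_{l=1}^{\ell-1}\sum_{a\in S^l}\psi_a(0)\prod_{s\le l}F_{s,a_s}(v)+\sum_{a\in S^\ell}\psi_a(v)\prod_{s\le\ell}F_{s,a_s}(v),\tag{5}$$
where $\sum_{a\in S^l}\|\psi_a\|\le b(2/b)^l$. The series $\psi_a$ depend only on the known functions $F_s$. Define
$$W=\sum_{l=1}^{\ell-1}\sum_{a\in S^l}\psi_a(0)\prod_{s\le l}V_{s,a_s}.$$
By conditional independence and (5) at $v=u$,
$$|\mathbb E[W\mid\mathcal G]-u_j|\le b(2/b)^\ell(b/8)^\ell\le4^{-\ell}.$$

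*Step 5: the coin.* Each $V_{s,a}$ is an average of $N$ conditionally independent variables bounded by $4k^2$. Thus $|W|\le k^{C\ell}$ always. If all $|V_{s,a}|\le b/4$, then $|W|\le1$. By Hoeffding's inequality, this fails with conditional probability at most $2k\ell e^{-N/k^C}$. These two constants $C$ do not depend on $C_1$.

For $C_1$ large, the truncation $\widetilde W$ of $W$ to $[-1,1]$ therefore has conditional bias at most $2\cdot4^{-\ell}$. Output a bit with success probability
$$(\bar\eta_j+\widetilde W+2k)/\Lambda\in[0,1].$$
Given $\mathcal G$, its mean is within $4^{-\ell}$ of $\lambda_j/\Lambda$. Summing over bits and classes bounds the TV error by $\delta/2+p4^{-\ell}\le\delta$. ∎

### A.3. THE UPPER BOUND: PROOF OF THEOREM 1

We first combine the two propositions.

**Lemma 1.** Let $m\ge\log(dkM/\varepsilon)$. There is an $(n,M)$-generator with
$$n\le k^CMm\log^3(dkMm/\varepsilon)$$
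that is $\varepsilon$-accurate whenever Assumption 1 and the hypotheses of Proposition 1 hold with $\delta=\varepsilon^2/(8pM)$.

*Proof.* Run $M$ independent ideal chains for $R=\lceil\log_2(8\Lambda pM/\varepsilon^2)\rceil$ steps. By Proposition 1, the joint output has relative entropy at most $\varepsilon^2/4$ with respect to $\nu^{\otimes M}$. By Pinsker's inequality, its TV error is at most $\varepsilon/2$.

To simulate a noising step from $x$, draw independent $N_j\sim\operatorname{Poisson}(\Lambda(m+T_j(x)))$. Let $Y_j$ be the number of heads in $N_j$ tosses of a coin with bias $\lambda_j/\Lambda$. Then $Y\sim\mathsf K_m(x,\cdot)$.

Allot $N=\lceil6\Lambda m\rceil$ fresh coin vectors to each step. The probability that some $N_j$ ever exceeds $N$ is at most $MRp\,e^{-2\Lambda m}\le\varepsilon/4$. On that event, return arbitrary points.

Finally, produce each of the $MRN$ coin vectors from separate data by Proposition 2, with error $\varepsilon/(4MRN)$. The total error is at most $\varepsilon$, and the sample size is as stated. ∎

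*Proof of Theorem 1.* Since $\chi_r\le p\le kd$, we may assume that $\chi\le kd$. Put
$$\chi'=\max(\chi,2/r),\qquad m=Ck(\chi'+L/r^2),$$
with $C$ large. We verify the hypotheses of Proposition 1 with $\chi'$ in place of $\chi$.

By (1), $\nu_{t,y}\propto e^{\sum_jf_j(T_j)}\nu$, where $f_j(s)=y_j\log(1+s/t)-\lambda_js$. For $s\in[0,1]$,
$$|f_j(s)|\le|y_j/t-\lambda_j|+y_j/(2t^2).$$
Let $t\ge m$ and $Y\sim\mathsf K_t(x,\cdot)$. Then $|\mathbb EY_j/t-\lambda_j|\le\Lambda/t\le r/8$. By the Poisson tail bound, $|Y_j-\mathbb EY_j|\le rt/8$ for all $j$, except with probability
$$2p\,e^{-cr^2t/\Lambda}\le\varepsilon^2/(8pM).$$

When these inequalities hold, $\|f_j\|_\infty\le r/2$ for every $j$. Since $1/\chi'\le r/2$ and $\chi_r(\nu)\le\chi'$, the pair $(t,Y)$ is then good. Lemma 1 finishes the proof, because $\log(dkMm/\varepsilon)\le CL$. ∎

### A.4. THE LOWER BOUND: PROOF OF THEOREM 2

Let $v$ be a unit top eigenvector of $\operatorname{Cov}_{\mu_\theta}(T)$. Under $Q=\mu_\theta^{\otimes M}$, let $U$ be $\sum_{l\le M}v^\top T(X_l)$ minus one of its medians. Its variance is $V=M\chi_0(\mu_\theta)$. Changing the signs of $v$ and $U$ if necessary, we may assume that $\mathbb E_QU_+^2\ge V/2$.

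Put $s=4/\sqrt V\le r$ and $\eta'=\eta+sv$. The target at $\eta'$ is $Q'\propto e^{sU}Q$. We have
$$\mathbb E_Qe^{sU}\ge\tfrac12s^2\,\mathbb E_QU_+^2\ge4.$$
Hence $Q'(U\le0)\le Q(U\le0)/4$. As $Q(U\le0)\ge\frac12$, it follows that $\operatorname{TV}(Q,Q')\ge\frac38$.

If a generator is $\frac18$-accurate at both parameters, the two laws of its input must be at TV distance at least $\frac18$. Pinsker's inequality and Taylor's formula give
$$\frac1{32}\le nD_{\rm KL}(\mu^\eta\|\mu^{\eta'})\le\frac{ns^2}2\sup_{0\le a\le s}\operatorname{Var}_{\mu^{\eta+av}}(v^\top T)\le\frac{8n\chi_r(\mu)}V .$$
This is the assertion. ∎

The alternative $\eta'$ essentially stays in the class of Theorem 1. If $\mu$ satisfies Assumption 1 and $V\ge16k^4\chi_r(\mu)$, then $\operatorname{TV}(\mu^\eta,\mu^{\eta'})\le1/(2k^2)$. By (3), $\mu^{\eta'}$ then satisfies Assumption 1 with $4k$ in place of $k$.

### A.5. SMOOTH POTENTIALS: PROOF OF COROLLARY 1

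We use the following consequence of Föllmer's covariance estimate [15]. Consider a law with density proportional to $\exp(\sum_A\Psi_A)$ with respect to *any* product measure. Suppose that the sets have size at most $\Delta$, that each site lies in at most $\Delta$ of them, and that $\|\Psi_A\|_\infty\le1/(8\Delta^2)$. Then the Dobrushin influence matrix has row and column sums at most $\frac12$, and so $\operatorname{Var}f\le C\sum_i\operatorname{osc}_i(f)^2$. Here $\operatorname{osc}_i$ is the oscillation in coordinate $i$. For features with $|A_j|,|S_i|\le k$, this gives
$$\operatorname{Var}(u^\top T)\le C\sum_i\Big(\sum_{j\in S_i}|u_j|\Big)^2\le Ck^2\|u\|_2^2.\tag{6}$$

Put $a=1/(24\Delta^2)$, and take $D$ with $\tau_D\le a$. Let $\tilde\mu$ be obtained by replacing every potential with its polynomial approximation. Comparing densities gives
$$\operatorname{TV}(\mu,\tilde\mu)\le2\Delta d\tau_D,\qquad\operatorname{TV}(\mu_\theta,\tilde\mu_\theta)\le2\Delta d\tau_D.\tag{7}$$

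Consider the nonzero multi-indices $\alpha\in\{0,\dots,D\}^d$ whose support lies in some $A\in\mathcal A$. Let $\phi_\alpha$ be the corresponding products of orthonormal Legendre polynomials on $[0,1]$. They are bounded by $\omega=(2D+1)^{\Delta/2}$. Take $T_\alpha=(1+\phi_\alpha/\omega)/2$ and $\pi$ uniform. Then $\tilde\mu\propto e^{\eta^\top T}\pi$ with $\|\eta\|_\infty\le2\omega$, and $|S_i|\le\Delta(D+1)^\Delta$.

Under $\tilde\mu$, the joint density of $x_i$ and its neighbours is at least a constant $c_\Delta>0$. The functions $\phi_\alpha$ with $\alpha\in S_i$ are orthonormal under $\pi$ and integrate to zero in $x_i$. Taking the infimum over functions $\psi$ of the neighbours,
$$\mathbb E_{\tilde\mu}\operatorname{Var}(u^\top T_{S_i}\mid X_{-i})=\inf_\psi\mathbb E_{\tilde\mu}(u^\top T_{S_i}-\psi)^2\ge\frac{c_\Delta\|u\|_2^2}{4\omega^2}.$$
Thus Assumption 1 holds with $k=C_\Delta D^\Delta$.

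Take $r=a/k$, and assign each feature to one set $A$ containing its support. Each set receives at most $k$ features. Every law in the definition of $\chi_r(\tilde\mu_\theta)$ then has potentials bounded by $3a$, relative to the product measure proportional to $e^{\theta^\top x}\pi$. By (6), $\chi_r(\tilde\mu_\theta)\le Ck^2$ for every $\theta$.

Theorem 1 gives a generator that is $\varepsilon/2$-accurate at $\tilde\mu$, with
$$n\le C_\Delta MD^{C\Delta}\log^4(2dM/\varepsilon).$$
By (7), its error at $\mu$ is at most $\varepsilon/2+2(n+M)\Delta d\tau_D$. This is at most $\varepsilon$ for $D=\lceil C'\log(2dM/\varepsilon)\rceil$ in case 1, and for $D=\lceil C'(dM/\varepsilon)^{4/s}\rceil$ in case 2. These choices give the stated sample sizes. ∎

### A.6. THE ISING MODEL: PROOF OF THEOREM 3

In this section, constants may depend on $\Delta$ and $\beta$. Take $\pi$ uniform on $\{-1,1\}^d$, $T_v=(1+x_v)/2$ and $T_{uv}=(1+x_ux_v)/2$, so that $\eta=2(h,J)$. Every configuration of a vertex and its neighbours has probability at least $c$. Hence Assumption 1 holds with a constant $k$, by the argument used in A.5.

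For an Ising model on $G$, let
$$Z_l=\max_v\sum_\gamma\prod_{e\in\gamma}\tanh|J_e|,$$
where $\gamma$ ranges over self-avoiding walks of length $l$ from $v$. In particular, $Z_0=1$.

**Lemma 2.** Consider an Ising model on $G$ with arbitrary fields and couplings bounded by $\bar\beta$.

1. We have $\|\operatorname{Cov}(T)\|_{\rm op}\le C\sum_lZ_l$.
2. If $\ell\ge1$ and $Z_l\le K$ for all $l\le\ell$, then $\|\operatorname{Cov}(T)\|_{\rm op}\le C(\ell+d/\ell)$.

The constants depend only on $\Delta$, $\bar\beta$ and, in part 2, $K$.

*Proof.* Compare the model with its tilt by $e^{\zeta^\top T}$, where $\|\zeta\|_\infty\le1$.

By Weitz's theorem [26], the marginal at $v$, with any set of other spins fixed, equals the root marginal on the tree of self-avoiding walks from $v$. Certain leaves of this tree are pinned, in a way that does not depend on the parameters. The half log-odds $z_w$ of the subtree at an unpinned node $w$ satisfy
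$$z_w=h_w+\sum_{w'\text{ child of }w}\varphi(J_{ww'},z_{w'}),\qquad\varphi(J,z)=\operatorname{artanh}(\tanh J\tanh z),$$
with $z=\pm\infty$ at pinned leaves. We have
$$|\varphi|\le|J|,\qquad|\partial_J\varphi|\le1,\qquad|\partial_z\varphi|=\frac{\tanh|J|}{1+(1-\tanh^2J)\sinh^2z}.$$

Let $D_w$ be the absolute difference between the values of $z_w$ in the two models. The first bound shows that $D_w\le C$. The last expression is even and decreasing in $|z|$. Its integral over any interval of length $D\le C$ is therefore at most $(D-cD^3)\tanh|J|$. Put $b_w=|\zeta_w|+\sum_{e\ni w}|\zeta_e|$, identifying a node with the last vertex of its walk. Then
$$D_w\le b_w+\sum_{w'\text{ unpinned child}}\tanh|J_{ww'}|\,(D_{w'}-cD_{w'}^3).\tag{8}$$
Cubic recursions of this kind were analysed on trees in [23].

Let $P_w$ be the product of $\tanh|J_e|$ along the path from the root to $w$. Summing over unpinned nodes at depth $l$, put $a_l=\sum P_wD_w$ and $B_l=\sum P_wb_w$. Under the hypothesis of part 2, (8) and Hölder's inequality give
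$$a_l\le B_l+a_{l+1}-ca_{l+1}^3\qquad(0\le l<\ell).$$

Put $\alpha_l=a_l-\sum_{l\le i<\ell}B_i$. If $\alpha_0>0$, then all $\alpha_l$ are positive and $\alpha_l\le\alpha_{l+1}(1-c\alpha_{l+1}^2)$. Hence $\alpha_l^{-2}\ge\alpha_{l+1}^{-2}+2c$. In either case $\alpha_0\le C\ell^{-1/2}$, and so
$$D_{\rm root}\le(Wb)_v+C\ell^{-1/2}.\tag{9}$$
Here $W_{vu}$ is the sum of $\prod_{e\in\gamma}\tanh|J_e|$ over self-avoiding walks from $v$ to $u$ of length less than $\ell$. The matrix $W$ is symmetric and nonnegative, so $\|W\|_{\rm op}\le\sum_{l<\ell}Z_l$.

The bound (9) also holds when a neighbour of $v$ is fixed. Writing an edge marginal as a marginal times a conditional marginal, it controls the edge features as well. Therefore
$$\|\mathbb E_\zeta T-\mathbb ET\|_2\le C\|\zeta\|_2\sum_{l<\ell}Z_l+C\sqrt{d/\ell}.\tag{10}$$

For part 1, take $\ell=d$ and discard the cubic terms. Since $a_d=0$, the last terms of (9) and (10) are absent. Now let $\zeta\to0$.

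For part 2, take any $\zeta$ with $\|\zeta\|_2^2=(\ell+d/\ell)^{-1}$, and let $\psi(s)=\log\mathbb Ee^{s\zeta^\top(T-\mathbb ET)}$. By convexity and (10), $\psi(\pm1)\le|\psi'(\pm1)|\le C$. Thus $\operatorname{Var}(\zeta^\top T)\le e^{\psi(1)}+e^{\psi(-1)}\le C$. ∎

We now prove the bounds in Theorem 3.

*Upper bound for $\beta=\beta_c$.* Put $\ell=\lceil\sqrt d\rceil$ and $q=\lceil10\log d\rceil$, and let $t\ge q\ell$. Since the features are binary,
$$\nu_{t,Y}\propto e^{\xi^\top T}\mu_\theta,\qquad\xi_j=Y_j\log(1+1/t)-\lambda_j.$$
Under $\mathsf K_t(x,\cdot)$ the $\xi_j$ are independent. For $|a|\le t$,
$$\log\mathbb Ee^{a\xi_j}=\lambda_j(t+T_j(x))\big((1+1/t)^a-1\big)-a\lambda_j\le\frac{C(|a|+a^2)}t.\tag{11}$$
In particular, $|\xi_e|\le\beta_c$ for all edges, except with probability $Cde^{-ct}$.

Suppose that these inequalities hold, and let $\|\zeta\|_\infty\le d^{-1/2}$. The law proportional to $e^{\zeta^\top T}\nu_{t,Y}$ is an Ising model with couplings $J'_e=J_e+(\xi_e+\zeta_e)/2$. Let $s_e\in\{-1,1\}$ be a sign of $J_e$. Then $|J_e'|\le\beta_c+(s_e\xi_e+d^{-1/2})/2$. By concavity of $\log\tanh$, with $\kappa=1/\sinh(2\beta_c)$,
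$$\tanh|J_e'|\le\frac{\exp\big(\kappa s_e\xi_e+\kappa d^{-1/2}\big)}{\Delta-1}.$$
For $l\le\ell$, the quantity $Z_l$ of this model is thus at most $C\max_v\Xi_{v,l}$, uniformly in $\zeta$, where
$$\Xi_{v,l}=(\Delta-1)^{-l}\sum_\gamma\exp\Big(\kappa\sum_{e\in\gamma}s_e\xi_e\Big).$$

There are at most $2(\Delta-1)^l$ walks in this sum, and the edges of each walk are distinct. Minkowski's inequality and (11) give $\|\Xi_{v,l}\|_{L^q}\le2e^{Cql/t}\le C$. By Markov's inequality, all $\Xi_{v,l}$ with $1\le l\le\ell$ are bounded by a constant, except with probability $d\ell e^{-q}$.

By Lemma 2(2), $(t,Y)$ is good for $\chi=C\sqrt d$ with probability at least $1-d^{-2}$, once $d$ is large. Lemma 1 with $m=C\sqrt d\log d$, $M=1$ and $\varepsilon=\frac18$ now gives $n\le C\sqrt d\log^4d$.

*Conditional samples.* Away from $\beta_c$, direct arguments avoid the extra logarithms. Colour $G$ properly with $\Delta+1$ colours, and give each colour its own batch of data. For a vertex $v$ and a configuration $\omega$ of its neighbours, list the values of $x_v$ in those samples of its batch whose neighbours equal $\omega$.

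Condition, in each batch, on the coordinates of the other colours. All list entries are then independent, and those in list $(v,\omega)$ have law $\mu(x_v\mid\omega)$. If $N\ge\log d$, then by Chernoff's bound $CN$ samples fill every list to length $N$ with probability at least $0.99$. At a TV cost of $0.01$, we may assume that such lists are given.

*Upper bound for $\beta<\beta_c$.* Here $\sum_lZ_l\le C$. Fixing spins in $\mu_\theta$ gives an Ising model on a subgraph, with bounded fields and hence with spin variances at least $c$. By Lemma 2(1), its influence matrix $\big(\operatorname{Cov}(x_u,x_v)/\operatorname{Var}x_u\big)_{u,v}$ has bounded largest eigenvalue. That is, $\mu_\theta$ is spectrally independent.

For a bounded-degree spin system that is spectrally independent and has conditional marginals bounded below, Glauber dynamics is within $0.01$ of stationarity after $Cd\log d$ steps [12, 5].

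To update $v$ when its neighbours equal $\omega$, read fresh entries from list $(v,\omega)$ until one is accepted. Accept the value $x$ with probability $e^{\theta_vx-1}\ge e^{-2}$. This is an exact Glauber update for $\mu_\theta$. By Chernoff's bound, with probability at least $0.99$ every vertex is updated $O(\log d)$ times and uses $O(\log d)$ entries. Thus $N=C\log d$ suffices.

*Upper bound for $\beta>\beta_c$.* Truncate the mean of each list to $[-\tanh(2+\Delta\beta),\tanh(2+\Delta\beta)]$ and apply $\operatorname{artanh}$. This estimates $h_v+\sum_uJ_{uv}\omega_u$ with bounded error, and with bias and mean square error $O(1/N)$.

Averaging over $\omega$ against $1$ and $\omega_u$ gives estimates of $h_v$ and $J_{uv}$. Each edge is estimated at one of its endpoints. The error $\zeta=\hat\eta-\eta$ then consists of $d$ independent blocks of bounded size, with the same bounds. Let $\hat\mu_\theta$ be the tilt of the fitted model. By Jensen's inequality,
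$$\mathbb E\,D_{\rm KL}(\mu_\theta\|\hat\mu_\theta)\le\log\mathbb E_{X\sim\mu_\theta}\mathbb E_\zeta\, e^{\zeta^\top(T(X)-\mathbb E_{\mu_\theta}T)}\le d\log(1+C/N).$$
A draw from $\hat\mu_\theta$ is therefore $\frac18$-accurate when $N=Cd$.

*The lower bound $c\log d$.* Take $J=0$ and $\theta=(1,\dots,1)$. If $z_v=\mu(x_v=1)$, the tilted probability is $f(z_v)$, where $f(z)=e^2z/(1+(e^2-1)z)$.

Let $q=n+1$. Draw independent $I_v\sim\operatorname{Binomial}(q,\frac12)$, and set
$$z_v=\frac14+\frac{I_v}{2q},\qquad\sigma_v=(-1)^{I_v}.$$
The corresponding fields satisfy $|h_v|\le1$. For any function $\phi$, the expectation $\mathbb E[\sigma_v\phi(z_v)]$ equals $\pm2^{-q}$ times a $q$-th finite difference of $\phi$ with step $1/(2q)$. In particular, it vanishes for polynomials of degree at most $n$.

The likelihood of the data at $v$ is such a polynomial. Hence, given the data and the generator's output $X$, the signs $\sigma_v$ are independent and centred. The statistic $U=\sum_v\sigma_v\mathbf 1\{X_v=1\}$ thus satisfies $\mathbb EU^2\le d$.

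If instead $X$ is an exact tilted sample, then $U$ has variance at most $d$ and mean $d\gamma$, where $\gamma=\mathbb E[\sigma_vf(z_v)]$. Since $|f^{(q)}|\ge c^qq!$ on $[0,1]$, the mean value theorem for finite differences gives $|\gamma|\ge c_1^q$ for a constant $c_1\in(0,1)$.

If $|\gamma|\sqrt d\ge10$, Chebyshev's inequality shows that the two joint laws of $((I_v)_v,X)$ are at TV distance more than $0.9$. This contradicts $\frac18$-accuracy. So $c_1^{n+1}\sqrt d<10$, which gives $n\ge c\log d$.

*Lower bounds for $\beta\ge\beta_c$.* Take $J\equiv\beta$, $h\equiv\frac12$ and $\theta\equiv-\frac12$. The target is the zero-field ferromagnet. Let $V$ be the variance of $\sum_vx_v$ under it.

We use two results for random $\Delta$-regular graphs. At $\beta_c$, the law of $d^{-3/4}\sum_vx_v$ converges to a law with density proportional to $e^{-cx^4}$ [24]. For $\beta>\beta_c$, the variable $d^{-1}|\sum_vx_v|$ converges in probability to a positive constant [21]. By spin-flip symmetry the mean is zero. So for all large $d$ there are graphs with $V\ge cd^{3/2}$ and $V\ge cd^2$ respectively, adding an isolated vertex if parity requires it.

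Apply the argument of A.4 to the statistic $\sum_vx_v$. For one choice of sign, changing every field by $\pm4/\sqrt V$ moves the target by at least $\frac38$ in TV. For large $d$, the common field of the base law stays in $[\frac14,\frac34]$.

By the GHS inequality [16], the mean of $\sum_vx_v$ is a concave function of the common field $h\ge0$. It vanishes at $0$ and is at most $d$. Its derivative, which is the variance of $\sum_vx_v$, is therefore at most $4d$ for $h\ge\frac14$. The two base laws thus have relative entropy at most $32d/V$.

As in A.4, we conclude that $n\ge V/(1024d)$. This is at least $c\sqrt d$ when $\beta=\beta_c$, and at least $cd$ when $\beta>\beta_c$. ∎
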